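# The Sign of the Second Variation under Control Constraints Is Undecidable, Even Locally in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm decides whether the second variation of an optimal control problem is nonnegative on the critical cone. This holds already for deterministic linear-quadratic problems on $[0,1]$ with constant rational coefficients and a fixed, sufficiently large number of controls, the reference control being a vertex of a cube. In the singular case the obstruction is local in time. We construct problems that all satisfy the second-order maximum principle, and in which the reference control either is globally optimal or can be improved inside every time interval; the two cases cannot be told apart algorithmically. Nonnegativity remains undecidable under the strengthened Legendre condition on the control cone, and coercivity is undecidable even for convex problems. So is membership in the second-order subjet of the value function.

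**Key words:** Optimal control; Second variation; Singular control; Jacobson condition; Second-order maximum principle; Chattering; Undecidability.

**AMS subject classification:** 49K15, 49N10, 03D35.

## 1 Introduction

Consider the problem of minimizing

$$J(u)=\langle Gy(1),y(1)\rangle+\int_0^1\big(\langle Qy,y\rangle+2\langle Sy,u\rangle+\langle Ru,u\rangle\big)\,dt \tag{P}$$

subject to

$$\dot y=Ay+Bu,\qquad y(0)=0,\qquad u(t)\in[0,1]^m\ \text{ a.e.},$$

where all matrices are constant. At $\bar u\equiv0$ the second variation is $J$ itself, and the critical cone consists of all nonnegative controls. Thus (P) is the simplest accessory problem for a control on the boundary of its constraint set. The standard second-order necessary and sufficient conditions are, respectively,

$$J(u)\ge0\quad\forall u\ge0, \tag{1.1}$$

$$\exists c>0:\quad J(u)\ge c\|u\|_2^2\quad\forall u\ge0. \tag{1.2}$$

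A central task of second-order theory is to turn such inequalities into tests that can be carried out. Without the sign constraint, this is done by conjugate points and Riccati equations in the regular case. In the singular case one has the pointwise conditions of Goh [9], Kelley, Kopp and Moyer [13] and Jacobson [11], and the necessary and sufficient conditions of Jacobson and Speyer [12]. Jacobi theory extends to Legendre forms on cones with finitely many faces [5] and to piecewise regular extremals [1].

Under pointwise control constraints, the general conditions are in integral form, see for instance [2, 16]. Frankowska and Hoehener [8] observed that these are hard to verify. Extending [11] and [15], they derived a pointwise second-order maximum principle valid for boundary controls. For (P) with $R=0$ it reads

$$\big\langle(2SB-B^TW(t)B)v,v\big\rangle\ge0\quad\forall v\ge0, \tag{1.3}$$

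where $\dot W=-A^TW-WA+2Q$ and $W(1)=-2G$.

Can this program be completed? One would like to add further pointwise conditions to (1.3), until all variations of short duration are accounted for, and then a Jacobi-type condition, so as to obtain a test equivalent to (1.1).

We show that neither step can be done effectively. For every recursively enumerable set $\mathcal E$ we construct problems (P), indexed by $N=1,2,\dots$ and differing only in $G$, such that (1.1) holds exactly when $N\notin\mathcal E$. This can be arranged in each of the following situations.

- $R=0$, condition (1.3) holds for every $N$, and for $N\in\mathcal E$ there are negative variations inside every time interval (Theorem 3.1).
- $R=0$, and $J$ is uniformly positive on nonnegative variations of short duration, so that (1.3) holds strictly (Theorem 3.2).
- $R$ is positive semidefinite and positive on nonzero nonnegative vectors, and $J$ is a convex form minus one square (Theorem 3.3).

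The last construction also shows that (1.2) is undecidable for convex $J$. Moreover, the set of matrices $G$ satisfying (1.1) need not be definable in any o-minimal structure.

In finite dimension, nonnegativity of a quadratic form on an orthant is co-NP-complete [18], but it is decidable. Undecidability results in control commonly involve switching or saturated dynamics over unbounded time [4]. For linear systems in discrete time, reachability is undecidable for control sets that are finite unions of affine subspaces [7], and so is stability under model predictive control [14]. In (P) the horizon is bounded, the dynamics are linear and the constraints are convex. We know of no earlier undecidability result for (1.1) or (1.2).

The proof uses several known ideas. Machines are simulated by piecewise linear maps as in [19], and computations are encoded in linear programs as in [6]. Infinitely many steps are performed in finite time as in [3], with a Fuller-type chattering extremal [21] as the clock. A large nonnegative penalty is weighed against one sign-changing term as in [10]. Two further steps make these ideas apply to a quadratic form. The first is a Lipschitz error bound for the whole infinite computation (Proposition 5.3). The second is a way to multiply variables by quadratic penalties, which lets the computation take place at any time and on any time scale (Section 6.2).

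Section 2 fixes the notation. The results on optimality conditions are stated in Section 3, and the one on the value function in Section 4. Section 5 constructs an auxiliary differential inclusion, from which the theorems are deduced in Sections 6 and 7.

## 2 Problem statement and notations

### 2.1 Preliminaries

We write $|\cdot|$ for the $\ell^1$ norm of a vector, $\|\cdot\|$ for the associated operator norm, and $|\cdot|_2$ for the Euclidean norm. For functions on $[0,1]$, $\|u\|_1=\int|u|$ and $\|u\|_2^2=\int|u|_2^2$. Vector inequalities and the positive part $v^+$ are componentwise, and $\mathbf 1=(1,\dots,1)$. The cone of nonnegative elements of $L^2([0,1];\mathbb R^m)$ is $L^2_+$. Intervals have positive length, denoted by $|I|$.

A *counter machine* has finitely many counters with values in $\{0,1,2,\dots\}$ and finitely many instructions. One instruction halts. Each of the others is of one of two kinds:

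- an *increment* adds one to a given counter and passes to a given instruction;
- a *test* passes to one instruction if a given counter is zero, and otherwise subtracts one from it and passes to another.

A set $\mathcal E\subset\{1,2,\dots\}$ is recursively enumerable if and only if some counter machine, started with counters $(N,0,\dots,0)$, halts exactly for $N\in\mathcal E$. Some such sets are undecidable, and their complements are not recursively enumerable [17]. We also use Tarski's theorem that the first-order theory of the ordered real field is decidable [20].

Throughout, $\mathcal E$ is an arbitrary recursively enumerable set, and a machine for it is fixed. Constants $C$, and those implicit in $O(\cdot)$, depend only on this machine. In particular they do not depend on $N$.

### 2.2 Problem statement

In (P), the matrices $G,Q,R$ are symmetric. Adding the integral cost as a state variable turns (P) into a Mayer problem, and the functional in the integral necessary condition [8, Theorem 6.1] becomes $J$. Since $J$ is homogeneous and bounded controls are dense in $L^2_+$, condition (1.1) is equivalent to each of weak local, strong local and global optimality of $\bar u$.

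When $R=0$, define for an interval $I\subset[0,1]$

$$\omega(I):=\inf\{J(u)\mid u\in L^2_+,\ u=0\text{ outside }I,\ \|u\|_1\le1\}\le0 .$$

**Definition.** The *pointwise condition of order $k$* holds at $t\in[0,1)$ if $\omega([t,t+\varepsilon])=o(\varepsilon^k)$ as $\varepsilon\to0+$.

All these conditions are necessary for optimality. The one of order zero implies (1.3). Indeed, $-\frac12\langle W(t)y,y\rangle$ is the cost of the uncontrolled motion starting from $y$ at time $t$, so

$$\lim_{\varepsilon\to0+}J\big(\varepsilon^{-1}v\,1_{[t,t+\varepsilon]}\big)=\tfrac12\big\langle(2SB-B^TW(t)B)v,v\big\rangle. \tag{2.1}$$

The conditions of positive order play the role of generalized Legendre–Clebsch conditions for boundary controls.

**Definition.** A *rational family* is a sequence $(J_N)_{N\ge1}$ of functionals as in (P), with rational $A,B,Q,S,R$ independent of $N$ and

$$G=G_0+2^{-N}G_1+4^{-N}G_2$$

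for fixed rational symmetric matrices $G_0,G_1,G_2$.

## 3 Second-order optimality conditions

### 3.1 Singular case

In this subsection the system consists of $m$ uncoupled double integrators: $y=(y_1,y_2)$, $\dot y_1=u$, $\dot y_2=y_1$. We write $\omega_N$ for the function $\omega$ associated with $J_N$.

**Theorem 3.1.** *For some $m$ there is a rational family $(J_N)$ with $R=0$ such that:*

*(i) $\omega_N(I)\ge-C|I|^{32}$ for every $N$ and every interval $I\subset[0,1]$;*

*(ii) if $N\notin\mathcal E$, then $J_N\ge0$ on $L^2_+$;*

*(iii) if $N\in\mathcal E$, there is $c_N>0$ such that $\omega_N(I)\le-c_N|I|^{32}$ for every interval $I\subset[0,1]$.*

Thus every member of the family satisfies (1.3) and all pointwise conditions of order less than 32. The condition of order 32 holds at all times if $N\notin\mathcal E$, and at no time if $N\in\mathcal E$.

Strict pointwise conditions do not make the integral condition decidable either.

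**Theorem 3.2.** *For some $m$ there is a rational family $(J_N)$ with $R=0$ such that:*

*(i) $J_N(u)\ge\|u\|_1^2$ for every $N$ and every $u\in L^2_+$ vanishing outside an interval of length $1/4$;*

*(ii) $J_N\ge0$ on $L^2_+$ if and only if $N\notin\mathcal E$.*

By (2.1), the left-hand side of (1.3) is then at least $2|v|^2$.

### 3.2 Case of the strengthened Legendre condition on the cone

Here the system is $\dot y=u$.

**Theorem 3.3.** *For some $m$ there are a rational family $(P_N)$ and a functional $\ell(u)=\langle l,y(1)\rangle$, $l\in\mathbb Q^m$, with the following properties. Each $P_N$ is positive semidefinite on all of $L^2$. The matrix $R$ is positive semidefinite, and $\langle Rv,v\rangle\ge|v|^2$ for $v\ge0$. Moreover:*

*(i) $P_N-\ell^2$ satisfies (1.1) if and only if $N\notin\mathcal E$;*

*(ii) $P_N+\ell^2$ satisfies (1.2) if $N\in\mathcal E$, and vanishes at a nonzero admissible control if $N\notin\mathcal E$.*

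### 3.3 Consequences

**Corollary 3.4.** *In each of the settings of Theorems 3.1, 3.2 and 3.3(i), one can fix $A,B,Q,S,R$ so that the following hold as $G$ ranges over rational symmetric matrices.*

*(a) No algorithm decides whether $\bar u$ is optimal. In the setting of Theorem 3.1, the same is true of the pointwise condition of any fixed order $k\ge32$ at any fixed time.*

*(b) Every recursively enumerable set of instances in which $\bar u$ is optimal omits infinitely many such instances.*

*(c) When $\bar u$ is not optimal, the least number of pieces of a nonnegative step control with negative cost has no computable bound in terms of $G$.*

*For another choice of the fixed matrices, the convex cone of real matrices $G$ satisfying (1.1) is not definable in any o-minimal expansion of the real field.*

*Proof.* Take $\mathcal E$ undecidable. Then (a) is immediate, and (b) holds because the complement of $\mathcal E$ is not recursively enumerable.

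Step controls are dense in $L^2_+$, so the number in (c) is finite. Since $A$ is nilpotent, the cost of a step control is a rational polynomial in its values and ordered switching times. A computable bound and Tarski's theorem would therefore decide $\mathcal E$.

Finally let $\mathcal E$ be the set of even numbers. The set of $s\in(0,1)$ for which $G_0+sG_1+s^2G_2$ satisfies (1.1) contains $2^{-N}$ exactly for odd $N$. It has infinitely many connected components, which excludes o-minimal definability. $\square$

**Remark 3.5.** Statement (b) applies to every sufficient condition for (1.1) whose validity is witnessed by a finite, mechanically checkable certificate, whether or not it involves a matrix differential equation.

The results concern exact decision, not numerical approximation. The number $m$ is large, and the exponent 32 is not claimed to be minimal. The case where $R$ is positive definite on all of $\mathbb R^m$ is not covered.

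## 4 Second-order sensitivity relations

Let $\mathcal V(y_0)$ be the optimal value of (P) with the initial condition replaced by $y(0)=y_0$. For a symmetric matrix $\Psi$, the pair $(0,\Psi)$ belongs to the subjet $J^{2,-}\mathcal V(0)$ if

$$\mathcal V(y_0)\ge\mathcal V(0)+\tfrac12\langle\Psi y_0,y_0\rangle+o(|y_0|^2).$$

By [8, Theorems 4.1 and 4.2], the second-order adjoint equation transports superjets backward and subjets forward along optimal trajectories. The superjets at the final time can be read from the terminal cost. The subjets at the initial time cannot be recognized algorithmically, even in the convex case.

**Theorem 4.1.** *There are a rational symmetric matrix $\Psi$ and a rational family, with positive semidefinite terminal costs and an integrand positive semidefinite in $(y,u)$, whose value functions satisfy*

$$(0,\Psi)\in J^{2,-}\mathcal V_N(0)\iff N\notin\mathcal E .$$

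## 5 An auxiliary differential inclusion

Put $\theta=3^{-16}$ and $\lambda=3^{-12}$.

### 5.1 Computations and linear inequalities

**Lemma 5.1.** *There are a rational $d\times d$ matrix $F$ with $\|F\|\le\theta^2$, and vectors $\xi_N=\xi'+2^{-N}\xi''$ with $\xi',\xi''\in\mathbb Q^d$ and $|\xi_N|\le1$, with the following property. Let*

$$\hat X_0=\xi_N,\qquad \hat X_{k+1}=(F\hat X_k)^+,\qquad h_N:=\sum_{k\ge1}\hat X_k^1,$$

*where the superscript denotes the first coordinate. Then $0\le h_N\le1$, and $h_N>0$ if and only if $N\in\mathcal E$.*

*Proof.* We may assume that the machine starts by incrementing an otherwise unused counter. Encode a configuration by a vector $v$ with one block $v^i=(v^i_0,\dots,v^i_s)$ for each instruction $i$. The block of the current instruction is $(1,2^{-n_1},\dots,2^{-n_s})$, where $n_1,\dots,n_s$ are the counters. The other blocks vanish.

If instruction $i$ tests counter $j$, set

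$$\tilde v^i=\big(v^i-2(v^i_0-v^i_j)\mathbf 1\big)^+ .$$

This equals $v^i$ if $i$ is current and $n_j=0$, and it vanishes otherwise. The vector $X=(v,\tilde v)$ has the form $(F_1v)^+$ with $F_1$ rational.

The next configuration is $F_2X$ for a rational matrix $F_2$, obtained by adding the following contributions. An increment sends $v^i$, with one entry halved, to the block of its successor. A test sends $\tilde v^i$ to its first successor, and $v^i-\tilde v^i$, with entry $j$ doubled, to its second. The halting block is discarded.

Hence $X$ evolves by $X\mapsto(F_1F_2X)^+$. Initially $\tilde v=0$, so $X$ is affine in $2^{-N}$. List first the entry $v^i_0$ of the halting instruction. Finally, multiply $F_1F_2$ and the initial vector by small positive rationals. This does not change which coordinates of the orbit vanish. $\square$

We now replace the nonlinear recursion by a linear program, its dual, and the equality of their values. For $V=(c,X,Y,Z,H)$ and $V'=(c',X',Y',Z',H')$ in $\mathbb R\times\mathbb R^d\times\mathbb R^d\times\mathbb R\times\mathbb R$, consider

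$$\begin{gathered}c\ge0,\quad c'=\theta c,\qquad X'\ge0,\quad X'\ge FX,\qquad 0\le Y\le c\mathbf 1+\theta^{-1}F^TY',\\ Z=Z'+\langle\mathbf 1,X'\rangle,\qquad H=H'+(X')^1 .\end{gathered}$$

Write this system as $\Gamma(V,V')\le0$, with $\Gamma$ linear and rational, each equation counting as two inequalities. Set

$$L_NV:=\big(X-c\xi_N,\ Z-\langle Y,F\xi_N\rangle\big).$$

The linear map $L_N$ depends affinely on $2^{-N}$.

**Lemma 5.2.** *(i) There is a sequence $(\hat V_k)_{k\ge0}$ with $\Gamma(\hat V_k,\hat V_{k+1})\le0$, $|\hat V_k|\le C\theta^k$, $L_N\hat V_0=0$, $\hat c_0=1$ and $\hat H_0=h_N$.*

*(ii) Every sequence with $\sum_k|V_k|<\infty$ satisfies $|H_0-h_Nc_0|\le C\eta$, where*

$$\eta=|L_NV_0|+\sum_{k\ge0}e_k,\qquad e_k=|\Gamma(V_k,V_{k+1})^+| .$$

*Proof.* Note that $|\hat X_k|\le\theta^{2k}$.

(i) Let $D_k$ be a diagonal matrix with entries in $\{0,1\}$ such that $D_kF\hat X_k=\hat X_{k+1}$. By the contraction principle, the equations $y_k=D_k(\mathbf 1+F^Ty_{k+1})$ have a solution with all entries bounded by 2. Then $\mathbf 1+F^Ty_{k+1}\ge0$, so $0\le y_k\le\mathbf 1+F^Ty_{k+1}$. Also

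$$\langle y_k,F\hat X_k\rangle=\langle\mathbf 1,\hat X_{k+1}\rangle+\langle y_{k+1},F\hat X_{k+1}\rangle .$$

Take $\hat V_k=\big(\theta^k,\ \hat X_k,\ \theta^ky_k,\ \langle y_k,F\hat X_k\rangle,\ \sum_{j>k}\hat X^1_j\big)$.

(ii) Put $\bar c=c_0^+$ and $E_k=X_k-\bar c\hat X_k$. Then $|c_k-\theta^k\bar c|\le C\eta$ for all $k$, and $|E_0|\le C\eta$.

The vectors $\hat X_{k+1}-F\hat X_k$ and $\hat X_{k+1}$ are nonnegative and have norm at most $\theta^{2k}$. Pairing them with the lower and upper bounds on $Y_k$, respectively, gives

$$\langle Y_k,F\hat X_k\rangle\le c_k\langle\mathbf 1,\hat X_{k+1}\rangle+\theta^{-1}\langle Y_{k+1},F\hat X_{k+1}\rangle+2\theta^{2k}e_k .$$

Multiply by $\theta^{-k}$ and sum. Since $\theta^{-k}\langle Y_k,F\hat X_k\rangle\to0$,

$$\langle Y_0,F\xi_N\rangle\le\bar c\sum_{k\ge1}\langle\mathbf 1,\hat X_k\rangle+C\eta .$$

As $Z_k\to0$, we also have $\sum_{k\ge1}\langle\mathbf 1,X_k\rangle=Z_0+O(\eta)=\langle Y_0,F\xi_N\rangle+O(\eta)$. Hence

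$$\sum_{k\ge1}\langle\mathbf 1,E_k\rangle\le C\eta. \tag{5.1}$$

Let $b_k=(FX_k)^+-(\bar cF\hat X_k)^+$. Then $|b_k|\le|E_k|/4$ and

$$E_{k+1}-b_k=X_{k+1}-(FX_k)^+\ge-e_k\mathbf 1 .$$

Any vector $v\ge-e_k\mathbf 1$ satisfies $|v|\le\langle\mathbf 1,v\rangle+2de_k$. Therefore

$$|E_{k+1}|\le\langle\mathbf 1,E_{k+1}\rangle+\tfrac12|E_k|+2de_k .$$

Summing and using (5.1), we get $\sum_k|E_k|\le C\eta$. Since $H_k\to0$,

$$H_0=\sum_{k\ge1}X^1_k+O(\eta)=h_Nc_0+O(\eta).\qquad\square$$

### 5.2 A chattering clock

Let $r\in(1/3,1)$ be defined by $r+r^{-1}=1+\sqrt5$. Set

$$\Phi(s)=\frac{s^2}2-\frac{2r^2s}{1+r^2}+\frac{r^4}{1+r^4},\qquad r^2\le s\le1 .$$

Direct substitution gives

$$\Phi(r^2)=-r^4\Phi(1),\quad \Phi'(r^2)=-r^2\Phi'(1),\quad \Phi(r)=0,\quad \Phi'(r)=\tfrac{3-\sqrt5}2\,r .$$

By the first two identities, the rules $\Phi(r^2s)=-r^4\Phi(s)$ and $\Phi(0)=0$ extend $\Phi$ to a $C^1$ function on $[0,\infty)$. Its derivative is Lipschitz, $\Phi'(0)=0$ and $|\Phi''|=1$ a.e. By convexity on $[r^2,1]$, $\Phi$ is positive on $(r,1]$. Hence $\Phi(r^2)<0$, and $\Phi$ is negative on $[r^2,r)$.

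In terms of $s=r^\nu$, we thus have $\Phi''=1$ for $\nu\in(0,2)$ and $\Phi>0$ for $\nu\in(-1,1)$. Both signs reverse when $\nu$ increases by 2. Consequently $\Phi_1(s):=r^{-2}\Phi(rs)$ satisfies

$$\Phi''=-\operatorname{sign}\Phi_1,\qquad\Phi_1''=\operatorname{sign}\Phi,\qquad\Phi_1(1)=0,\qquad\Phi_1'(1)=\tfrac{3-\sqrt5}2 .$$

Given $\tau\in(0,1]$, let $\sigma=\tau/(3\Phi_1'(1))\in(\tau/2,\tau)$ and $t(\nu)=\tau-\sigma+\sigma r^\nu$ for $\nu\ge0$. Define $\hat x,\hat q$ on $[0,\tau]$ by

$$\hat x(t(\nu))=\sigma^2\Phi(r^\nu),\qquad\hat q(t(\nu))=\sigma^2\Phi_1(r^\nu),$$

and by zero on $[0,\tau-\sigma]$. Put $\hat f=\hat x''=-\operatorname{sign}\hat q$ and $\hat g=\hat q''=\operatorname{sign}\hat x$. On $I_j=[t(j+1),t(j)]$, the pair $(\hat f,\hat g)$ equals

$$(1,1),\quad(1,-1),\quad(-1,-1),\quad(-1,1)\qquad\text{for } j\equiv0,1,2,3\pmod 4 .$$

We have $\hat q(\tau)=0$ and $\hat q'(\tau)=\tau/3$. Integrating the derivative of $\hat x\hat q'-\hat x'\hat q$ gives

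$$\int_0^\tau(|\hat x|+|\hat q|)\,dt=\tfrac\tau3\,\hat x(\tau). \tag{5.2}$$

The function $r^{-2\nu}|\Phi(r^\nu)|$ is continuous, has period 2, and vanishes only at odd integers. Hence

$$\begin{aligned}|\hat x(t(\nu))|&\ge\tau^2r^{2\nu}/C&&\text{if }\operatorname{dist}(\nu,2\mathbb Z+1)\ge\tfrac14,\\ |\hat q(t(\nu))|&\ge\tau^2r^{2\nu}/C&&\text{if }\operatorname{dist}(\nu,2\mathbb Z)\ge\tfrac14 .\end{aligned}\tag{5.3}$$

### 5.3 The inclusion and its error bound

Let $z=(x,x_1,q,q_1,w,a,b)\in\mathbb R^{n_0}$. The first five components are scalar, and $a,b\in\mathbb R^{2d+3}$ are two registers. We denote by $c(z)$ and $H(z)$ the first and last components of $a$.

Let $\Pi$ be the set of pairs $(z,\dot z)\in[-1,1]^{2n_0}$ that satisfy, with $f=\dot x_1$ and $g=\dot q_1$,

$$\begin{gathered}\dot x=x_1,\qquad\dot q=q_1,\qquad\dot w\ge|x|+|q|,\\ |\dot a|\le\min(1+f,1-g),\qquad|\dot b|\le\min(1-f,1+g),\\ |a-b|\le2-f-g,\qquad\Gamma(b,\lambda a)\le(2+f+g)\mathbf 1 .\end{gathered}\tag{5.4}$$

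This is a compact convex polytope with rational vertices, independent of $N$. The terminal conditions are measured by

$$\Delta_N(z,\tau):=|L_Na|+|q|+|3q_1-\tau|+|3w-\tau x| .$$

**Proposition 5.3.** *There is a rational $c_*\in(0,1]$ such that the following hold for all $N$ and all $\tau\in(0,1]$.*

*(i) There is a Lipschitz arc on $[0,\tau]$ with $z(0)=0$, $(z,\dot z)\in\Pi$ a.e., and*

$$\Delta_N(z(\tau),\tau)=0,\quad x(\tau)\ge0,\quad c(z(\tau))=c_*\tau,\quad H(z(\tau))=c_*h_N\tau .$$

*(ii) Every absolutely continuous $z:[0,\tau]\to\mathbb R^{n_0}$ satisfies*

$$|H(z(\tau))-h_Nc(z(\tau))|\le C\tau^{-3}\eta,$$

*where $\eta=|z(0)|+\int_0^\tau\operatorname{dist}((z,\dot z),\Pi)\,dt+\Delta_N(z(\tau),\tau)$.*

*Proof.* (i) Take $(x,x_1,q,q_1)=(\hat x,\hat x',\hat q,\hat q')$ and $w(t)=\int_0^t(|\hat x|+|\hat q|)$. These functions and their derivatives are bounded by 1.

Put $a_k=c_*\tau\lambda^{-k}\hat V_k$. Since $\theta/\lambda=3^{-4}<r^4$, we have $|a_k|\le Cc_*\tau r^{4k}$. Let $(a,b)=(a_k,a_k)$ on $I_{4k}$ and $(a,b)=(a_{k+1},a_k)$ on $I_{4k+2}$. Interpolate affinely on the intervals of odd index, and set $a=b=0$ on $[0,\tau-\sigma]$.

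As $|I_j|\ge\tau r^j/C$, we can choose $c_*$ so small that $a,b,\dot a,\dot b,a-b$ and $\Gamma(b,\lambda a)$ all have norm at most 1. In the last four inequalities of (5.4), each right-hand side is either zero or at least 1. The cases where it is zero hold by construction: $a$ moves only on $I_{4k+1}$, $b$ moves only on $I_{4k+3}$, $a=b$ on $I_{4k}$, and $\Gamma(b,\lambda a)\le0$ on $I_{4k+2}$. The terminal conditions follow from (5.2) and Lemma 5.2(i).

(ii) Let $\rho(t)=\operatorname{dist}((z(t),\dot z(t)),\Pi)$. Let $f(t),g(t)\in[-1,1]$ be the $\dot x_1$ and $\dot q_1$ components of the Euclidean projection of $(z(t),\dot z(t))$ on $\Pi$. Then $\dot x_1=f$, $\dot q_1=g$ and all relations (5.4) hold a.e. up to errors $O(\rho(t))$.

**Step 1: the clock is determined.** We have

$$\frac d{dt}\big(x\hat q'-x_1\hat q+\hat xq_1-\hat x'q\big)=(x\hat g-q\hat f)+(\hat xg-\hat qf)+O(\rho).$$

The differentiated expression vanishes at $0$. At $\tau$ it equals $\frac\tau3x(\tau)+\frac\tau3\hat x(\tau)+O(\eta)$. Furthermore,

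$$\tfrac\tau3x(\tau)\ge w(\tau)-\eta\ge\int_0^\tau(|x|+|q|)\,dt-C\eta\ge\int_0^\tau(x\hat g-q\hat f)\,dt-C\eta .$$

Together with (5.2), this gives $\int_0^\tau(|\hat x|-\hat xg+|\hat q|+\hat qf)\,dt\le C\eta$, that is,

$$\int_0^\tau\big(|\hat x|\,|g-\hat g|+|\hat q|\,|f-\hat f|\big)\,dt\le C\eta. \tag{5.5}$$

**Step 2: the registers follow the recursion.** Put $\eta_k=\eta\tau^{-3}r^{-12k}$. For even $j$, the interval $[t(j+\frac34),t(j+\frac14)]$ has length at least $\tau r^j/C$. By (5.3) and (5.5), it contains a point $t_j$ at which the approximate relations hold and

$$\rho+|f-\hat f|+|g-\hat g|\le C\eta\tau^{-3}r^{-3j}.$$

The last line of (5.4) then yields

$$|a(t_{4k})-b(t_{4k})|\le C\eta_k,\qquad\Gamma\big(b(t_{4k+2}),\lambda a(t_{4k+2})\big)\le C\eta_k\mathbf 1. \tag{5.6}$$

The middle line of (5.4) gives the following bounds at $t(\nu)$, up to $O(\rho)$.

| Range of $\nu$ | Clock | Bound |
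|---|---|---|
| $[0,\frac34]$ | $\hat g=1$ | $\lvert\dot a\rvert\le\lvert g-\hat g\rvert$ |
| $4k+[\frac14,\frac32]$ | $\hat f=1$ | $\lvert\dot b\rvert\le\lvert f-\hat f\rvert$ |
| $4k+[\frac32,\frac{11}4]$ | $\hat g=-1$ | $\lvert\dot b\rvert\le\lvert g-\hat g\rvert$ |
| $4k+[\frac94,\frac72]$ | $\hat f=-1$ | $\lvert\dot a\rvert\le\lvert f-\hat f\rvert$ |
| $4k+[\frac72,\frac{19}4]$ | $\hat g=1$ | $\lvert\dot a\rvert\le\lvert g-\hat g\rvert$ |

In each row, the corresponding weight in (5.5) is bounded below by (5.3). Integration gives $|a(\tau)-a(t_0)|\le C\eta_0$ and

$$|b(t_{4k})-b(t_{4k+2})|+|a(t_{4k+2})-a(t_{4k+4})|\le C\eta_k. \tag{5.7}$$

**Step 3: conclusion.** The sequence $V_k=\lambda^ka(t_{4k})$ is summable, because $a$ is bounded. By (5.6) and (5.7),

$$|\Gamma(V_k,V_{k+1})^+|\le C\lambda^k\eta_k=C\eta\tau^{-3}(3r)^{-12k}.$$

The sum of these errors is $O(\eta\tau^{-3})$, since $3r>1$. Also $|L_NV_0|\le C\eta\tau^{-3}$. Lemma 5.2(ii) and the bound on $a(\tau)-V_0$ complete the proof. $\square$

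## 6 Proofs of the results on optimality conditions

Let $(z^j,v^j)$, $1\le j\le m_0$, be the vertices of $\Pi$. By measurable selection, the arc of Proposition 5.3(i) can be written as

$$(z,\dot z)=\sum_j\tilde u_j\,(z^j,v^j),\qquad\tilde u_j\ge0,\quad\sum_j\tilde u_j=1\quad\text{a.e. in }[0,\tau]. \tag{6.1}$$

For scalar controls $u_1,\dots,u_{m_0}$ we write $\Lambda=\sum_{j=1}^{m_0}u_j$.

### 6.1 Proof of Theorem 3.3

Take $m=m_0$. For $z_0\in\mathbb R^{n_0}$, $\mu\in\mathbb R$ and $u\in L^2$, let $z(t)=z_0+\int_0^t\sum_ju_jv^j$ and

$$\begin{aligned}\mathcal P_N(z_0,\mu,u)={}&\int_0^1\Big(\big|z-\sum_ju_jz^j\big|_2^2+(\Lambda-\mu)^2\Big)dt\\&+\Big[|L_Na|_2^2+q^2+(3q_1-\mu)^2+(3w-x)^2+(c(z)-c_*\mu)^2\Big]_{t=1}.\end{aligned}$$

We claim that, for $u\ge0$,

$$|H(z(1))-c_*h_N\mu|\le C\big(|z_0|+\mathcal P_N^{1/2}\big). \tag{6.2}$$

If $\mu\le0$, then $\|u\|_1+|\mu|=\int|\Lambda-\mu|\le\mathcal P_N^{1/2}$, and (6.2) follows. If $\mu>0$, we may assume by homogeneity that $\mu=1$. Since $\sum_ju_j(z^j,v^j)\in\Lambda\Pi$ and $\Pi$ is bounded,

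$$\operatorname{dist}((z,\dot z),\Pi)\le\big|z-\sum_ju_jz^j\big|+C|\Lambda-1| .$$

Now (6.2) follows from Proposition 5.3(ii) with $\tau=1$.

In the other direction, the admissible control (6.1) with $\tau=1$ satisfies

$$\mathcal P_N(0,1,\tilde u)=0,\qquad H(z(1))=c_*h_N. \tag{6.3}$$

Set $z_0=0$ and $\mu=\int_0^1\Lambda$. Define $\ell(u)=H(z(1))$ and $P_N(u)=M\mathcal P_N(0,\mu,u)$, where $M$ is a large integer. This form is a sum of squares. With $\dot y=u$, the function $z$ is linear in $y$, the number $\mu$ is linear in $y(1)$, and $\int(\Lambda-\mu)^2=\int\Lambda^2-\mu^2$. Hence $(P_N)$ is a rational family, with

$$\langle Ru,u\rangle=M\Big(\big|\sum_ju_jz^j\big|_2^2+\big(\sum_ju_j\big)^2\Big).$$

This matrix $R$ has the stated properties.

If $N\notin\mathcal E$, then $h_N=0$. By (6.2), $\ell^2\le P_N$ on $L^2_+$, provided $M$ is large, independently of $N$. By (6.3), $P_N+\ell^2$ vanishes at $\tilde u\ne0$.

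If $N\in\mathcal E$, then $P_N(\tilde u)-\ell(\tilde u)^2=-(c_*h_N)^2<0$. Moreover, (6.2) gives $(c_*h_N\mu)^2\le C(P_N+\ell^2)$ on $L^2_+$. Since $\|u\|_2^2\le\int\Lambda^2\le P_N(u)+\mu^2$ for $u\ge0$, the form $P_N+\ell^2$ satisfies (1.2). $\square$

### 6.2 Proof of Theorem 3.1

**Step 1: three penalties.** A *signal* is a rational linear combination of the scalar controls, extended by zero outside $[0,1]$. For a signal $v$, let $\mathfrak m(v)=\int_0^1v$, and let $v^{[1]},v^{[2]}$ be its first and second iterated integrals from $0$. We use penalties of the forms $\mathfrak m(v)^2$,

$$D(s,v)=\mathfrak m(v)^2+E(1)^2+\int_0^1E^2\,dt,\qquad E=s^{[1]}-v^{[2]},$$

and, when $s$ is a sum of controls,

$$K(s)=\int_0^1\!\!\int_0^1|t-t'|\,s(t)s(t')\,dt\,dt'=2\int_0^1s\,s^{[2]}\,dt .$$

Each is nonnegative on $L^2_+$ and has the form (P) with $R=0$, for the system of double integrators. The penalty $D$ enforces $\dot s=v$, while $K$ forces $s$ to concentrate at one time.

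To quantify this, let $\|\psi\|_{C^2}$ be the largest of the suprema of $|\psi|,|\psi'|,|\psi''|$ on $[0,1]$. Integration by parts gives

$$\int_0^1(s\psi'+v\psi)=\mathfrak m(v)\psi(1)+E(1)\psi'(1)-\int_0^1E\psi'' .$$

Therefore

$$D(s,v)\le\delta^2\implies\Big|\int_0^1(s\psi'+v\psi)\Big|\le3\delta\|\psi\|_{C^2}. \tag{6.4}$$

Suppose next that $u\ge0$, $K(s)\le\delta^2$ and $\mathfrak m(s)\ge\frac12$. Let $t_s$ be the barycenter of $s$. By Jensen's inequality, $\int|t-t_s|\,s(t)\,dt\le2\delta^2$. Hence every control $v$ occurring in the sum $s$ satisfies

$$\Big|\int_0^1v\psi-\mathfrak m(v)\psi(t_s)\Big|\le2\delta^2\|\psi\|_{C^2}. \tag{6.5}$$

**Step 2: the functional.** Introduce a control $u_0$, whose integral serves as a unit.

The *main block* has controls $u_1,\dots,u_{m_0},\alpha,\beta$ and $\beta_i^\pm$ for $1\le i\le n_0$. Put

$$\gamma_i=\beta_i^+-\beta_i^-,\qquad\zeta=(\mathfrak m(\gamma_i))_i\in\mathbb R^{n_0},\qquad\tau=\mathfrak m(\Lambda).$$

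Its penalties are

$$\begin{gathered}\mathfrak m(\alpha-u_0)^2,\quad K(\alpha),\quad K\Big(\beta+\sum_i(\beta_i^++\beta_i^-)\Big),\quad D(\Lambda,\alpha-\beta),\\ D\Big(\sum_ju_jz^j_i,\ \sum_ju_jv^j_i-\gamma_i\Big),\qquad1\le i\le n_0 .\end{gathered}\tag{6.6}$$

Given signals $s_1,s_2$, a *product block* has six new controls $\alpha',\alpha'',\beta',\beta'',\pi$ and $s_1\odot s_2$. Its penalties are

$$\begin{gathered}\mathfrak m(\alpha'-u_0)^2,\quad\mathfrak m(\pi-s_1)^2,\quad\mathfrak m(\alpha''-s_2)^2,\quad K(\alpha'+\alpha''),\quad K(\beta'+\beta''),\\ D(\pi,\alpha'-\beta'),\quad D(s_1\odot s_2,\alpha''-\beta'').\end{gathered}$$

Let $\gamma_x,\gamma_H$ be the signals $\gamma_i$ corresponding to the coordinates $x$ and $H(z)$. With seven product blocks, form the controls

$$\Lambda\odot\gamma_x,\qquad e_0=\Lambda\odot(\Lambda\odot(\Lambda\odot\gamma_H)),\qquad e=e_0\odot(e_0\odot(e_0\odot e_0)).$$

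Writing $a,q,q_1,w$ for the components of $\zeta$, add the penalty

$$|L_Na|_2^2+q^2+(3q_1-\tau)^2+\big(3w-\mathfrak m(\Lambda\odot\gamma_x)\big)^2. \tag{6.7}$$

Finally, introduce a slack control $u_*$. Let $m$ be the total number of controls and $\Sigma$ their sum, and add the penalty $\mathfrak m(\Sigma-mu_0)^2$.

In this subsection and the next, $P_N$ denotes the sum of all these penalties. Only (6.7) depends on $N$, so

$$J_N:=MP_N-\mathfrak m(e)^2$$

is a rational family for each integer $M$.

We shall prove that every $u\in L^2_+$ vanishing outside an interval $I$ satisfies

$$\|u\|_1\le m\,\mathfrak m(u_0)+P_N^{1/2},\qquad\tau\le|I|\,\mathfrak m(u_0)+CP_N^{1/2}, \tag{6.8}$$

$$\mathfrak m(e)\le C\big(|I|^{16}\,\mathfrak m(u_0)+P_N^{1/2}\big), \tag{6.9}$$

$$\mathfrak m(e)\le CP_N^{1/2}\qquad\text{if }N\notin\mathcal E. \tag{6.10}$$

The first inequality in (6.8) comes from the last penalty. It suffices to prove the others with $P_N^{1/2}$ replaced by an arbitrary $\delta>P_N(u)^{1/2}$. If $\mathfrak m(u_0)\le4\delta$, then $\|u\|_1\le C\delta$ and they all hold. By homogeneity, we may therefore assume in Steps 3 and 4 that

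$$\mathfrak m(u_0)=1,\qquad0<\delta<\tfrac14,\qquad\|u\|_1\le m+1 .$$

**Step 3: multiplication.** The integrals of $\alpha,\beta$ and of all $\alpha',\beta'$ differ from 1 by at most $2\delta$. So (6.5) applies to every penalty $K$.

In a product block, let $t',t''$ be the barycenters of $\alpha'+\alpha''$ and $\beta'+\beta''$. The integrals of $\alpha''$ and $\beta''$ equal $\mathfrak m(s_2)+O(\delta)$. Using (6.4) and (6.5) with $\psi(t)=t$, we find

$$\mathfrak m(s_1)=t''-t'+O(\delta),\qquad\mathfrak m(s_1\odot s_2)=(t''-t')\,\mathfrak m(s_2)+O(\delta).$$

Thus $\mathfrak m(s_1\odot s_2)=\mathfrak m(s_1)\mathfrak m(s_2)+O(\delta)$. All integrals are bounded, so

$$\Delta_N(\zeta,\tau)=O(\delta),\qquad\mathfrak m(e)=\big(\tau^3H(\zeta)\big)^4+O(\delta). \tag{6.11}$$

Let $t_\alpha,t_\beta\in\bar I$ be the barycenters of the two arguments of $K$ in (6.6). The same argument gives $\tau=t_\beta-t_\alpha+O(\delta)$, which proves (6.8). The terms $\mathfrak m(v)^2$ in the second line of (6.6) give $|\zeta|\le C(\tau+\delta)$. With (6.11), this proves (6.9).

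**Step 4: proof of (6.10).** Let $N\notin\mathcal E$ and $\varepsilon=\delta^{1/4}$. By (6.11), it suffices to show that

$$\tau^3|H(\zeta)|\le C\varepsilon. \tag{6.12}$$

This is clear if $t_\beta-t_\alpha\le4\varepsilon$, so assume the opposite.

Fix a smooth even probability density $\kappa$ supported in $[-1,1]$, and let $\kappa_\varepsilon(t)=\varepsilon^{-1}\kappa(t/\varepsilon)$. On $\mathbb R$, define

$$u_j^\varepsilon=u_j*\kappa_\varepsilon,\qquad\Lambda^\varepsilon=\sum_ju_j^\varepsilon,\qquad z=\sum_ju_j^\varepsilon z^j .$$

Apply (6.4) and (6.5) to the penalties $D$ in (6.6). For the first one, take $\psi(s)=\int_{-\infty}^s\kappa_\varepsilon(t-s')\,ds'$, whose $C^2$ norm is $O(\varepsilon^{-2})$. For the others, take $\psi(s)=\kappa_\varepsilon(t-s)$, whose norm is $O(\varepsilon^{-3})$. Uniformly in $t\in\mathbb R$, we obtain

$$\Lambda^\varepsilon(t)=\int_{t_\alpha}^{t_\beta}\kappa_\varepsilon(t-s)\,ds+O(\varepsilon^2), \tag{6.13}$$

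$$\dot z(t)=\sum_ju_j^\varepsilon(t)v^j-\kappa_\varepsilon(t-t_\beta)\,\zeta+O(\varepsilon). \tag{6.14}$$

On $[t_\alpha+\varepsilon,t_\beta-\varepsilon]$ we have $\Lambda^\varepsilon=1+O(\varepsilon^2)$ and $\kappa_\varepsilon(t-t_\beta)=0$. Hence $\operatorname{dist}((z,\dot z),\Pi)=O(\varepsilon)$ there.

Since $|z|\le C\Lambda^\varepsilon$, formula (6.13) shows that $z(t_\alpha-\varepsilon)$ and $z(t_\beta+\varepsilon)$ are $O(\varepsilon^2)$. It also shows that $\Lambda^\varepsilon$ is bounded. Integrating (6.14) over the $\varepsilon$-neighborhoods of $t_\alpha$ and $t_\beta$ gives

$$z(t_\alpha+\varepsilon)=O(\varepsilon),\qquad z(t_\beta-\varepsilon)=\zeta+O(\varepsilon).$$

The arc $z$ on $[t_\alpha+\varepsilon,t_\beta-\varepsilon]$ has duration $\tau'=\tau+O(\varepsilon)$, with $\tau'\in(0,1]$. After a translation of time, and in view of (6.11), Proposition 5.3(ii) applies to it with $\eta=O(\varepsilon)$. As $h_N=0$, we get $(\tau')^3|H(z(t_\beta-\varepsilon))|\le C\varepsilon$. This implies (6.12).

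**Step 5: controls with vanishing penalty.** Let $I\subset[0,1]$ be an interval and $0<\tau<|I|$. We construct a sequence of smooth nonnegative controls supported in $I$ with

$$P_N\to0,\quad\mathfrak m(u_0)=1,\quad\|u\|_1=m,\quad\mathfrak m(\Lambda)=\tau,\quad\mathfrak m(e)=(c_*h_N\tau^4)^4. \tag{6.15}$$

Choose $t_0$ so that $[t_0,t_0+\tau]$ lies in the interior of $I$. We first define the controls as measures, writing $\delta_t$ for the unit mass at $t$.

In the main block, let $u_j$ be the translate of $\tilde u_j$ from (6.1) to $[t_0,t_0+\tau]$, extended by zero. With $z$ the arc in (6.1), let

$$u_0=\alpha=\delta_{t_0},\qquad\beta=\delta_{t_0+\tau},\qquad\beta_i^\pm=(\pm z_i(\tau))^+\,\delta_{t_0+\tau}.$$

Fill the product blocks successively. With $t_1=t_0+\mathfrak m(s_1)$, set

$$(\alpha',\beta',\pi)=\big(\delta_{t_0},\delta_{t_1},1_{[t_0,t_1]}\big),\qquad(\alpha'',\beta'',s_1\odot s_2)=\mathfrak m(s_2)\,(\alpha',\beta',\pi).$$

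In each of the seven blocks, $0\le\mathfrak m(s_1)\le\tau$ and $0\le\mathfrak m(s_2)\le1$. All these measures are therefore nonnegative, supported in $[t_0,t_0+\tau]$, and of mass at most 1. Choose $u_*$ as the multiple of $\delta_{t_0}$ that makes the total mass equal to $m$.

For every penalty $D(s,v)$, we have $\dot s=v$ as distributions on $\mathbb R$. Every argument of $K$ is supported at one point, and all the other penalties vanish. Now convolve all controls with $\kappa_\varepsilon$, for small $\varepsilon$. The masses are unchanged, the penalties $D$ are zero, and the penalties $K$ are $O(\varepsilon)$. This gives (6.15).

**Step 6: conclusion.** For $M$ large, independently of $N$, inequality (6.9) gives (i) and inequality (6.10) gives (ii). Taking $\tau=|I|/2$ in (6.15), we obtain

$$\omega_N(I)\le-m^{-2}(c_*h_N)^8\,(|I|/2)^{32}.$$

Since $h_N>0$ for $N\in\mathcal E$, this proves (iii). $\square$

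### 6.3 Proof of Theorem 3.2

Keep the preceding construction and put

$$P_N'=P_N+\big(2\tau-\mathfrak m(u_0)\big)^2,\qquad J_N=MP_N'-\mathfrak m(e)^2 .$$

If $u\ge0$ vanishes outside an interval of length $1/4$, then (6.8) gives

$$\mathfrak m(u_0)\le2\tau+(P_N')^{1/2}\le\tfrac12\mathfrak m(u_0)+C(P_N')^{1/2}.$$

Hence $\mathfrak m(e)\le\|u\|_1\le C(P_N')^{1/2}$, and (i) holds for large $M$.

For $N\notin\mathcal E$, nonnegativity follows from (6.10). For $N\in\mathcal E$, use (6.15) with $I=[0,1]$ and $\tau=1/2$. The additional penalty vanishes, so $J_N$ takes negative values. $\square$

## 7 Proof of Theorem 4.1

Take the state $y=(z,\mu,\xi)\in\mathbb R^{n_0}\times\mathbb R\times\mathbb R$, with dynamics

$$\dot z=\sum_{j=1}^{m_0}u_jv^j,\qquad\dot\mu=\dot\xi=0,$$

and the cost $\mathcal P_N(z(0),\mu,u)+(\xi-H(z(1)))^2$, where $\mathcal P_N$ is as in Section 6.1. This is a rational family whose integrand and terminal costs are sums of squares. In particular $\mathcal V_N\ge0$ and $\mathcal V_N(0)=0$.

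If $N\notin\mathcal E$, then (6.2) gives an integer $M$, independent of $N$, such that

$$\xi^2\le M\big(|z_0|_2^2+\mathcal V_N(y_0)\big)\qquad\forall\,y_0=(z_0,\mu,\xi).$$

Define $\Psi$ by $\frac12\langle\Psi y_0,y_0\rangle=\xi^2/M-|z_0|_2^2$. Then $(0,\Psi)\in J^{2,-}\mathcal V_N(0)$.

If $N\in\mathcal E$, consider $y_0=\mu\,(0,1,c_*h_N)$ with $0<\mu\le1$. By (6.3), the admissible control $\mu\tilde u$ has zero cost. Thus $\mathcal V_N(y_0)=0$, whereas $\frac12\langle\Psi y_0,y_0\rangle=(c_*h_N)^2\mu^2/M$ with $h_N>0$. Letting $\mu\to0$ shows that $(0,\Psi)\notin J^{2,-}\mathcal V_N(0)$. $\square$
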